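\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}

\title{One-State Separation: Interventional Identifiability of Field Dynamics from Low-Dimensional Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A world model sees the result of an intervention only after the dynamics have discarded part of the intervened state. Yang, Wang and Huang identify the transition graph of a latent field with $K$ locations and $C$ channels by supervising all $KC$ coordinates of the next state and assuming a separation condition at every state. We prove that, for analytic systems and smooth learners, separation at one state suffices, and the counterfactual target can be an answer whose dimension does not depend on $K$. For edits that read the whole field, $\max\{4C,2C+14\}$ answer coordinates suffice when the first two derivatives of the answer at that state are generic. Linear answers require $KC$ coordinates. For edits that read only their own location, $C$ coordinates suffice under an explicit rank condition, and fewer never do.

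With scalar locations and such edits, a single answer identifies the representation, for almost every anchor and linear readout, exactly when every location has an outgoing edge. Under full-state supervision and the original $C^1$ assumptions, we remove separation altogether for transitions that are nonsingular almost everywhere, again for almost every anchor.
\end{abstract}

\section{Introduction}

A model that answers counterfactual questions should change only the part of its internal state that an intervention touches. InfluenceField \cite{yang} encourages this by editing one location of a latent field, advancing the field, and comparing the result with a simulator. Its main theorem states that zero loss identifies every location up to reparameterization, and hence identifies the transition graph. The theorem relies on a separation condition, (N4): the learner's edited state and the encoding of the truly edited state must coincide whenever their successors do.

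At zero loss the successors always coincide. Condition (N4) therefore amounts to assuming that the learned edit is correct at every state. The sufficient condition offered for it is injectivity of the transition on the edited states, which fails for strongly lossy dynamics.

Lossy dynamics can indeed mislead a learner. Suppose one container is emptied into another, so that $f^*(z_1,z_2)=(z_1+z_2,0)$, and each intervention sets one content to zero. Encode the state as $y=(z_1/2,\;z_1/2+z_2)$ and use the edits $y_1\leftarrow-y_1$ and $y_2\leftarrow y_1$. This learner predicts every factual and counterfactual successor, but its graph has four edges and the true graph has two.

A second restriction concerns supervision. The theorem needs the entire post-intervention field as its target, whereas a question-answering system usually receives a few numbers. The two restrictions have the same source: the intervened state is observed through a map that is far from injective. We establish identifiability in that regime. Our contributions are:

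\begin{itemize}
\item \textbf{Unrestricted edits.} If edits leave one reference state unchanged, a generic nonlinear answer with $\max\{4C,2C+14\}$ coordinates forces them to be correct everywhere. Thus (N4) becomes a conclusion (Theorem~\ref{thm:main}(b)).
\item \textbf{Local edits and optimal answer dimension.} If each location is read by at most $s$ edits, a rank condition at that state suffices, and it can be met with $sC$ coordinates (Theorem~\ref{thm:main}(a)). The condition is necessary for linear answers. For $s=1$, no answer map can use fewer coordinates.
\item \textbf{Removal of separation.} In the original full-state setting, (N4) can be deleted for almost every anchor whenever $\det Df^*\ne0$ almost everywhere (Theorem~\ref{thm:fold}).
\end{itemize}

\section{Related Work}

\paragraph{Causal representation learning from paired interventions.}
The closest result is Theorem~1 of Yang et al.\ \cite{yang}. We use their setting and their passage from correct edits to a blockwise encoder and the true graph. Earlier work identifies latent variables from pairs related by sparse perturbations \cite{ahuja} or atomic interventions \cite{brehmer}, and identifies abstractions under multi-node interventions \cite{li}. Cao et al.\ \cite{cao} obtain full nonlinear identification from an optimal logarithmic number of environments with hidden targets. Lee et al.\ \cite{lee} give finite-sample guarantees for unpaired linear models. These five works observe the intervened state through an injective map, so each observation has at least the latent dimension. We remove that requirement on the post-intervention observation. We keep one known-target intervention per location and do not reduce the number of environments.

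\paragraph{Identifiability from outputs.}
Sparse task predictors can disentangle a representation, with linear heads \cite{lachapelle} or with a rich distribution of nonlinear tasks \cite{tasks}. Jacobian sparsity plays a similar role under a no-cancellation assumption \cite{zheng}. Our result uses no sparsity criterion, and it covers cases where one fails. For the answer $z_1+\dots+z_K$ with $K\ge3$, the $K$ counterfactual answers form an entangled coordinate system in which each task needs only one coordinate. Theorem~\ref{thm:main}(a) still identifies the true coordinates, because all answers must pass through one shared head.

Training internal edits against counterfactual outputs is also the principle of interchange intervention training \cite{geiger}. Such tests can be vacuous for unrestricted nonlinear alignments \cite{sutter}. Our positive result concerns a continuum of states and blocks of matching dimension.

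\paragraph{Mathematical tools.}
Our induction over anchored faces follows the pattern of anchored function decompositions \cite{kuo}, and the rank condition is a structured form of the spark condition \cite{donoho}. The continuation argument combines two classical ideas: an analytic function vanishes to finite order and so dominates a flat one \cite{malgrange}, and extra smoothness can pay for a loss of derivatives, as in Nash--Moser theory \cite{hamilton}. We prove the versions that we need.

\section{Methodology}

\subsection{Field and Answer Map}
As in \cite{yang}, a finite-basis field is represented by its coefficients $z=(z_1,\dots,z_K)\in\Z=\prod_i\Z_i$. Here $K\ge2$, each $\Z_i\subseteq\R^C$ is open and connected, and $d=KC$. The transition $f^*:\Z\to\Z$ is $C^1$. Its graph contains $i\to j$ when $D_if^*_j\not\equiv0$, with self-loops allowed.

Fix an anchor $a\in\Z$, and let $R_i$ replace $z_i$ by $a_i$. For object removal, $a$ is the empty scene. A readout $\rho:\Z\to\R^r$ defines the \emph{answer map} $h=\rho\circ f^*$. After intervention $i$, only $h(R_iz)$ is recorded.

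\subsection{Learner and Field Edits}
The learner has a state space $\Y=\prod_i\Y_i$ with $\Y_i\subseteq\R^C$ open. It consists of an encoder $q:\Z\to\Y$, which includes the observation map, a transition $\hat f:\Y\to\Y$, a head $\hat\rho:\Y\to\R^r$, and edits $Q_1,\dots,Q_K$. Put $\hat h=\hat\rho\circ\hat f$. We do not assume that $q$ is injective or onto. The learned graph contains $i\to j$ when $D_i\hat f_j\not\equiv0$ on $q(\Z)$.

The edit $Q_i$ replaces $y_i$ by a value $\tau_i(y)\in\Y_i$ that depends only on the blocks in a \emph{read set} $\mathcal N_i\ni i$. The readers of location $k$ are
\[
\mathcal M_k=\{i:k\in\mathcal N_i\}.
\]
Edits are \emph{site-local} if $\mathcal N_i=\{i\}$ for all $i$, which covers a learned null state and a transformation of the local state. They are \emph{unrestricted} if $\mathcal N_i=[K]$, as in \cite{yang}. A learner is \emph{smooth} if all its maps are $C^\infty$.

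\subsection{Population Conditions}
We use the following conditions, for all $i\in[K]$.
\begin{itemize}
\item[(M1)] \emph{Factual transition:} $\hat f\circ q=q\circ f^*$ on $\Z$.
\item[(M2)] \emph{Answers:} $\hat h\circ q=h$ and $\hat h\circ Q_i\circ q=h\circ R_i$ on $\Z$.
\item[(M3)] \emph{One-state separation:} $Q_iq(a)=q(a)$.
\end{itemize}
By continuity, (M1) and (M2) follow from zero population loss under a full-support state distribution. Condition (M3) says that removing an object from the empty scene does nothing. It can be checked on one frame.

Yang et al.\ assume that $q$ is a diffeomorphism onto $\Y$, that (M1) holds, and that
\begin{equation}
\hat f\circ Q_i\circ q=q\circ f^*\circ R_i .
\label{eq:full}
\end{equation}
These give (M2) for any $\rho$, with $\hat\rho=\rho\circ q^{-1}$. Given (M1) and \eqref{eq:full}, their condition (N4) is equivalent to
\begin{equation}
Q_iq(z)=q(R_iz)\qquad\text{for all }z\in\Z\text{ and }i\in[K].
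\label{eq:equiv}
\end{equation}
Condition (M3) is the case $z=a$.

\section{Interventional Identifiability from One Separated State}

We first state the nonlinear result and its consequences. A linear specialization then shows the role of each hypothesis. Complete proofs are in the Technical Appendix.

\begin{theorem}[Transition-graph identifiability from answers]
\label{thm:main}
Let $h$ be real analytic, and assume one of the following.
\begin{itemize}
\item[(a)] For each $k$, the columns of $Dh(a)$ belonging to the locations in $\mathcal M_k$ are linearly independent.
\item[(b)] The read sets are arbitrary, $r\ge\max\{4C,2C+14\}$, and $(Dh(a),D^2h(a))\notin\mathcal E$. Here $\mathcal E$ is the Lebesgue-null set defined in Appendix~\ref{app:curv}, which depends only on $K$, $C$ and $r$.
\end{itemize}
Then every smooth learner satisfying (M1)--(M3) satisfies \eqref{eq:equiv} and is \emph{blockwise}, meaning that $q(z)=(\psi_1(z_1),\dots,\psi_K(z_K))$. Moreover,
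\begin{equation}
D_i\hat f_j(q(z))\,D\psi_i(z_i)=D\psi_j(f^*_j(z))\,D_if^*_j(z).
\label{eq:jac}
\end{equation}
Every learned edge is a true edge. The graphs are equal if $C=1$ or if $Dq$ is everywhere nonsingular. In particular, if $q$ is a diffeomorphism onto $\Y$, the graphs are equal and each $\psi_i$ is a diffeomorphism.
\end{theorem}

\emph{Proof sketch.}
Let $\Delta_i=Q_i\circ q-q\circ R_i$ be the error of edit $i$. One counterfactual answer constrains only $r$ of its $d$ coordinates, so we couple several states. In case (a), we induct over the set of locations that differ from the anchor. In case (b), we use $R_iR_j=R_jR_i$: the points $Q_iq(R_jz)$ and $Q_jq(R_iz)$ must give the same answer, and curvature makes these comparisons informative. In both cases, $\Delta$ vanishes to infinite order at $a$, and it vanishes exactly wherever it is small relative to a fixed analytic function. A small error is thus confined to a thin set, where smoothness makes it quadratically smaller. It can therefore never grow from zero. \hfill$\square$

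\begin{corollary}[Answer dimension]
\label{cor:dim}
Let $f^*$ be real analytic.
\begin{itemize}
\item[(i)] Let $s=\max_k|\mathcal M_k|$. Suppose that, for each $k$, the columns of $Df^*$ belonging to $\mathcal M_k$ are independent at some point. Then Theorem~\ref{thm:main} applies for almost every anchor and almost every linear readout with $r=sC$.
\item[(ii)] If $\det Df^*\not\equiv0$, it applies to unrestricted edits for almost every anchor and almost every quadratic readout with $r=\max\{4C,2C+14\}$.
\item[(iii)] If $r<C$, then every anchor and smooth readout admit a smooth learner that satisfies (M1)--(M3) and is not blockwise. Its encoder is a diffeomorphism and its edits write constants.
\end{itemize}
\end{corollary}

For the field used in \cite{yang}, with $K=196$ and $C=256$, the counterfactual target falls from $50{,}176$ coordinates to $1{,}024$ for unrestricted edits and to $256$ for site-local edits. With scalar locations, the criterion depends only on the graph.

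\begin{corollary}[Exact criterion for scalar locations]
\label{cor:scalar}
Let $C=1$, let $f^*$ be real analytic, and let the edits be site-local. If every location has an outgoing edge, then for almost every anchor and scalar linear readout, every smooth learner satisfying (M1)--(M3) is blockwise and has the true graph. If some location has no outgoing edge, then every anchor and smooth readout admit such a learner that is not blockwise.
\end{corollary}

\paragraph{Linear specialization.}
Condition (a) is the weakest possible condition on $Dh(a)$ alone.

\begin{theorem}[Exact criterion for linear answers]
\label{thm:linear}
Let $\Z=\R^d$ and $h(z)=Az$, with $f^*$ and $\rho$ smooth, and fix the read sets. All smooth learners satisfying (M1)--(M3) are blockwise if and only if condition (a) holds.
\end{theorem}

With unrestricted edits, a linear answer therefore needs rank $KC$. The reduction in Theorem~\ref{thm:main}(b) is due to curvature. The theorem also explains the container example. Its false graph is possible because the second edit reads the first location, and site-local edits recover the true graph from the same data.

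\paragraph{Full-state supervision.}
If the transition is many-to-one but does not lose dimension, neither (M3) nor extra smoothness is needed.

\begin{theorem}[Identifiability without separation]
\label{thm:fold}
Let $q:\Z\to\Y$ be a $C^1$ diffeomorphism, let the edits be continuous and unrestricted, and assume (M1) and \eqref{eq:full}. Suppose that, for each $i$ and a dense set of contexts $z_{-i}$, the fiber of $f^*$ through $R_iz$ is totally disconnected. Then $q$ is a product of diffeomorphisms $\psi_i$, and the learned and true graphs are equal. The fiber condition holds for almost every anchor if $\det Df^*\ne0$ almost everywhere.
\end{theorem}

\paragraph{Scope.}
Table~\ref{tab:compare} compares the hypotheses. Theorem~\ref{thm:main} asks for more regularity than \cite{yang}, while Theorem~\ref{thm:fold} does not. The exceptional set in Theorem~\ref{thm:main}(b) concerns only the true system, so the conclusion covers every smooth learner. Condition (M1) still compares whole states. It uses factual data only, and Theorem~\ref{thm:main} needs it only for \eqref{eq:jac} and the graph.

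\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Separation & Edits & Target dimension & System / learner\\
\midrule
\cite[Thm.~1]{yang} & every state & unrestricted & $KC$ & $C^1$ / $C^1$\\
Thm.~\ref{thm:main}(a) & one state & $|\mathcal M_k|\le s$ & $sC$ & analytic / smooth\\
Thm.~\ref{thm:main}(b) & one state & unrestricted & $\max\{4C,2C+14\}$ & analytic / smooth\\
Thm.~\ref{thm:fold} & none & unrestricted & $KC$ & $C^1$ / $C^1$\\
\bottomrule
\end{tabular}
\caption{Hypotheses for graph identification. Each of the last three rows also uses the nondegeneracy condition on the true system stated in its theorem. In the first and last rows, edits need only be continuous.}
\label{tab:compare}
\end{table}

\section{Conclusion}
Counterfactual answers can identify a latent field even when they reveal only $O(C)$ of its $KC$ coordinates. Local edits achieve this through a rank condition, and unrestricted edits achieve it through curvature. In both cases, correctness of the edits at one state extends to all states. \textbf{Limitations:} these are population results for deterministic dynamics and blocks of matching dimension, and we report no experiments or finite-loss bounds. We do not know the smallest answer dimension for unrestricted edits, or whether (M3) can be dropped from Theorem~\ref{thm:main}.

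\appendix
\section*{Technical Appendix}
Appendix~\ref{app:setup} sets notation and proves the estimates shared by both cases of Theorem~\ref{thm:main}. Appendices~\ref{app:rank} and~\ref{app:curv} treat cases (a) and (b), and Appendix~\ref{app:cont} completes the proof. Appendix~\ref{app:rest} proves the other results.

\section{Notation and Formal Setup}
\label{app:setup}

Through Appendix~\ref{app:cont}, $h$ is analytic and the learner is smooth and satisfies (M2) and (M3). Translate coordinates so that $a=0$ and $q(0)=0$. Let $V_i\subset\R^d$ be the subspace of vectors supported on block $i$. For $S\subseteq[K]$, let $x^S$ keep the blocks of $x$ in $S$ and set the others to zero, and write $x^i=x^{\{i\}}$. With $\tau=(\tau_1,\dots,\tau_K)$,
\[
R_ix=x-x^i,\qquad Q_iy=R_iy+\tau(y)^i,\qquad \tau(0)=0 .
\]
The points $z^S$ are the \emph{corners} of $z$. A \emph{box} is a compact product subset of $\Z$ containing $0$, so it contains the corners of its points.

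Put $A=Dh(0)$ and $H=D^2h(0)$. Define $\psi_i(z_i)=q_i(z^i)$ and $\psi=(\psi_1,\dots,\psi_K)$, so that $\psi(z^S)=\psi(z)^S$. Set
\[
\Delta_i=Q_i\circ q-q\circ R_i,\qquad
\omega(z)=\max_{i,S}\bigl(\|\Delta_i(z^S)\|+\|D\Delta_i(z^S)\|\bigr).
\]
For nearby points $y,y'$ and a map $g$, let $[g;y,y']$ be the average of $Dg$ over the segment joining them. Then $g(y)-g(y')=[g;y,y'](y-y')$. By (M2), $\hat h$ agrees at $Q_iq(z)$ and $q(R_iz)$. When these points are close, this gives
\begin{equation}
[\hat h;Q_iq(z),q(R_iz)]\,\Delta_i(z)=0 .
\label{eq:secant}
\end{equation}

We will establish two properties in each case of the theorem.
\begin{itemize}
\item[(P1)] Every $\Delta_i$ vanishes to infinite order at $0$.
\item[(P2)] There is an analytic $\delta\ge0$ on $\Z$, not identically zero, such that each box has a constant $c>0$ with the following property. If $z$ is in the box and $\omega(z)<c\,\delta(z)$, then $\Delta_i(z)=0$ for all $i$.
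\end{itemize}

\begin{lemma}[Comparison with the blockwise map]
\label{lem:compare}
Fix a box. Let $z$ be in it with $\omega=\omega(z)$ sufficiently small, and let $x$ be a corner of $z$. Then $q-\psi$, $\tau\circ q$ and their first derivatives are $O(\omega)$ at $x$. If $y$ and $y'$ both equal $\psi(x)+O(\omega)$, then
\[
[\hat h;y,y']\,D\psi(x)=Dh(x)+O(\omega),\qquad
[\tau;y,y']\,D\psi(x)=O(\omega).
\]
The constants are uniform over the box.
\end{lemma}

\begin{proof}
For $i\ne j$, block $j$ of $\Delta_i$ is $q_j-q_j\circ R_i$. Setting the blocks other than $j$ to zero one at a time writes $q_j(x)-\psi_j(x_j)$ as a sum of $K-1$ terms $(\Delta_i(x^S))_j$. Also,
\[
\tau_i(q(x))=(\Delta_i(x))_i+(q-\psi)_i(R_ix).
\]
These identities hold for all $x$ and can be differentiated, which gives the first claim.

The image of the box under $\psi$ is compact in $\Y$. For small $\omega$, all segments involved therefore lie in a fixed compact subset of $\Y$. Hence $[\hat h;y,y']=D\hat h(q(x))+O(\omega)$ and $D\psi(x)=Dq(x)+O(\omega)$. Their product is $Dh(x)+O(\omega)$ because $\hat h\circ q=h$. The same computation applies to $\tau$.
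\end{proof}

\begin{lemma}[Transfer of injectivity]
\label{lem:transfer}
Let $L(z)$ be an analytic family of linear maps on a Euclidean space $\U$, and let $\delta=\det(L^\top L)$. Suppose that linear maps $\hat L$ and $\Xi:\U\to\U$ satisfy $\hat L\Xi=L(z)+O(\omega(z))$, uniformly over a box. Then there is $c>0$ such that $\hat L$ is injective whenever $\omega(z)<c\,\delta(z)$.
\end{lemma}

\begin{proof}
The singular values of $L$ are bounded on the box, so the smallest is at least a positive constant times $\delta$. For small $c$, the map $\hat L\Xi$ is therefore injective. Then $\Xi$ is bijective, and $\hat L$ is injective.
\end{proof}

\begin{lemma}[First-order structure]
\label{lem:first}
Suppose $A$ is injective on each $V_i$. After an invertible linear change of coordinates within each learned block, there is a matrix $X$ with $AX=0$ such that
\[
D\hat h(0)=A,\qquad Dq(0)=I+X,\qquad D(Q_i\circ q)(0)=R_i+X .
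\]
Under condition (a), $X=0$.
\end{lemma}

\begin{proof}
Let $G=Dq(0)$, $B=D\hat h(0)$ and $J=D\tau(0)$. Then $DQ_i(0)y=y-((I-J)y)^i$. Differentiating the two identities in (M2) and subtracting gives
\begin{equation}
BG=A,\qquad B\bigl((I-J)Gz\bigr)^i=Az^i\quad(z\in\R^d).
\label{eq:first}
\end{equation}
Thus $BV_i$ contains the $C$-dimensional space $AV_i$. The block columns therefore satisfy $B_i=A_i\Lambda_i$ with $\Lambda_i$ invertible.

Replace each learned block $y_i$ by $\Lambda_iy_i$. This preserves the hypotheses, the read sets and the desired conclusions, and it makes $B=A$. Now \eqref{eq:first} gives $AG=A$ and $(I-J)G=I$. The first claim follows with $X=G-I$.

Since $G^{-1}=I-J$, we also have $AJ=0$. Block column $k$ of $J$ is supported on $\mathcal M_k$. Under (a) it must vanish, so $J=0$ and $X=0$.
\end{proof}

We use these learned coordinates from now on.

\section{Rigidity from the Rank Condition}
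\label{app:rank}

\begin{lemma}
\label{lem:casea}
Condition (a) implies (P1) and (P2).
\end{lemma}

\begin{proof}
Since $i\in\mathcal M_i$, Lemma~\ref{lem:first} applies. It gives $D\psi(0)=I$ and $\omega(0)=0$.

For nonempty $S$, let $\U_S$ be the space of pairs $(u,t)\in\R^d\times\R^d$, with the constraint $u_k=0$ when $S=\{k\}$. Let $L_S(z)$ map $(u,t)$ to the collection
\begin{equation}
\begin{aligned}
&Dh(R_iz^S)\,(R_iu+t^i)&&\text{for }i\in S,\\
&Dh(z^S)\,(t-u)^i&&\text{for }i\notin S,\\
&t_i&&\text{for }i\text{ with }S\not\subseteq\mathcal N_i .
\end{aligned}
\label{eq:LS}
\end{equation}

\emph{Step 1: $L_S(0)$ is injective.}
Let $(u,t)$ be in its kernel and put $w=Au$. Then $A(u-t)^i$ equals $w$ for $i\in S$ and $0$ for $i\notin S$. Summing over $i$ gives $At=(1-|S|)w$. Hence, for each $k\in S$,
\[
A\bigl(t-(1-|S|)(u-t)^k\bigr)=0 .
\]
By the last line of \eqref{eq:LS}, the vector in parentheses is supported on $\mathcal M_k$. It is zero by (a).

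If $|S|=1$, this gives $t=0$. Then $u_i=0$ for $i\notin S$, and the remaining block vanishes by the definition of $\U_S$. If $|S|\ge2$, then $t\in V_k$ for two different $k$, so again $t=0$. Then $w=0$, so $Au^i=0$ for all $i$ and $u=0$.

Consequently $\delta=\prod_S\det(L_S^\top L_S)$ is analytic and $\delta(0)>0$. On a box, $\delta$ is at most a constant times each of its factors.

\emph{Step 2: induction over corners.}
Let $z$ lie in a box, with $\omega(z)<c\,\delta(z)$ for a small $c$. We show by induction on $|S|$ that $q-\psi$ and $\tau\circ q$ vanish at $z^S$. This holds for $S=\emptyset$.

Let $x=z^S$, $v=q(x)-\psi(x)$ and $t=\tau(q(x))$. The definition of $\psi$ gives $(v,t)\in\U_S$. Write $B_i=[\hat h;Q_iq(x),q(R_ix)]$.
\begin{itemize}
\item If $i\in S$, induction gives $q(R_ix)=R_i\psi(x)$, so \eqref{eq:secant} reads $B_i(R_iv+t^i)=0$.
\item If $i\notin S$, then $R_ix=x$ and $q_i(x)=v_i$, so \eqref{eq:secant} reads $B_i(t-v)^i=0$.
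\item If $S\not\subseteq\mathcal N_i$, induction gives $\tau_i(\psi(x))=\tau_i(\psi(z^{S\cap\mathcal N_i}))=0$. Hence $t_i-[\tau_i;q(x),\psi(x)]\,v=0$.
\end{itemize}
With the matrices held fixed, these equations form a linear system $\hat L(v,t)=0$ on $\U_S$. Define $\Xi(u,t)=(D\psi(x)u,t)$, which maps $\U_S$ to itself. Since $D\psi_i(0)=I$,
\[
\begin{aligned}
R_iD\psi(x)u+t^i&=D\psi(R_ix)(R_iu+t^i)&&(i\in S),\\
(t-D\psi(x)u)^i&=D\psi(x)(t-u)^i&&(i\notin S).
\end{aligned}
\]
Both endpoints defining $B_i$ equal $\psi(R_ix)+O(\omega)$. Lemma~\ref{lem:compare} therefore gives $\hat L\Xi=L_S(z)+O(\omega)$. By Lemma~\ref{lem:transfer}, $(v,t)=0$, which completes the induction.

It follows that $Q_iq(z)=R_i\psi(z)=q(R_iz)$, proving (P2). Finally, $\omega(0)=0<\delta(0)$. By continuity and (P2), every $\Delta_i$ vanishes near $0$, proving (P1).
\end{proof}

\section{Rigidity from Curvature}
\label{app:curv}

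Let $\mathcal H$ be the space of symmetric bilinear maps $\R^d\times\R^d\to\R^r$. Define $\mathcal E$ as the set of pairs $(A,H)\in\R^{r\times d}\times\mathcal H$ that violate at least one of the following conditions.
\begin{itemize}
\item[(E1)] For some $\xi\in\R^d$, the equations
\[
An_j=0\quad(j\in[K]),\qquad H(\xi^i,n_j)-H(\xi^j,n_i)+Aw_{ij}=0\quad(i<j),
\]
in unknowns $n_j\in\R^d$ and $w_{ij}\in V_i+V_j$, have only the zero solution.
\item[(E2)] If $X\in\R^{d\times d}$ and $\hat H\in\mathcal H$ satisfy $AX=0$ and
\begin{equation}
\hat H\bigl(z^i,\;z+Xz-\tfrac12z^i\bigr)-H\bigl(z^i,\;z-\tfrac12z^i\bigr)\in AV_i
\quad\text{for all }z\in\R^d,\ i\in[K],
\label{eq:second}
\end{equation}
then $X=0$.
\end{itemize}
Under (E1), $A$ is injective on each $V_i+V_j$, and the admissible $\xi$ form an open set.

Put $\mathcal H_0=\{H'\in\mathcal H: H'(V_i,\R^d)\subseteq AV_i\text{ for all }i\}$. We will use the equivalence
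\begin{equation}
H'\in\mathcal H_0\iff H'(z^i,z-\tfrac12z^i)\in AV_i\ \text{ for all }z\text{ and }i .
\label{eq:H0}
\end{equation}
For the reverse implication, take $z\in V_i$ and polarize to get $H'(V_i,V_i)\subseteq AV_i$. A general $z$ then gives $H'(z^i,R_iz)\in AV_i$.

\begin{lemma}[Genericity]
\label{lem:null}
If $r\ge\max\{4C,2C+14\}$, then $\mathcal E$ is Lebesgue-null.
\end{lemma}

\begin{proof}
\emph{Step 1: (E1).}
Fix $\xi$ with every block equal to the first basis vector $b$ of $\R^C$. For this $\xi$, (E1) asks that a matrix with entries polynomial in $(A,H)$ be injective. It holds almost everywhere once it holds at one pair. Take the derivatives at $0$ of
\[
z\mapsto\Bigl(\sum_iz_i,\ \sum_i i\,z_i,\ \sum_i(b^\top z_i)z_i,\ \sum_i i\,(b^\top z_i)z_i\Bigr)\in\R^{4C},
\]
padded with zeros if $r>4C$. Let $n_{ji}$ be block $i$ of $n_j$, and let $\Lambda=I+bb^\top$. Then $H(\xi^i,n_j)=(0,0,\Lambda n_{ji},i\Lambda n_{ji})$.

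For $i\ne j$, the last two groups of coordinates give $n_{ji}=n_{ij}$ and $i\,n_{ji}=j\,n_{ij}$. Hence $n_{ji}=0$. Next, $An_j=0$ gives $n_{jj}=0$. Finally, $Aw_{ij}=0$ gives $w_{ij}=0$.

\emph{Step 2: reduction of (E2).}
If $r\ge d$, almost every $A$ is injective and (E2) holds. Assume $d>r$, so that $d\ge17$ and $C\le d/5$. Fix $A$ with no zero column. The set $\mathcal E$ is semialgebraic, so by Fubini's theorem it suffices to show that almost every $H$ satisfies (E2).

Fix $X$. The pairs $(\hat H,H)$ satisfying \eqref{eq:second} form a vector space. By \eqref{eq:H0}, its projection to $\hat H$ has kernel $\{0\}\times\mathcal H_0$. Its projection to $H$ has kernel containing $\mathcal H_0\times\{0\}$. Thus the space $\mathcal H_X$ of possible $H$ has dimension at most that of the space of possible $\hat H$.

Let $x\in V_i$ and $x'\in V_j$ with $i\ne j$. Subtracting the instances $z=x+x'$ and $z=x$ of \eqref{eq:second} gives $\hat H(x,x'+Xx')-H(x,x')\in AV_i$. Exchange the roles of $x$ and $x'$ and subtract again. By symmetry,
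\begin{equation}
\hat H(x,Xx')-\hat H(x',Xx)\in A(V_i+V_j).
\label{eq:skew}
\end{equation}

\emph{Step 3: counting matrices.}
Let $e_1,\dots,e_d$ be the standard basis. Choose a largest set $P\subseteq[d]$ for which the $2|P|$ vectors $e_\alpha,Xe_\alpha$, $\alpha\in P$, are independent. Let $p=|P|$ and let $U$ be their span. If $p=0$, then $X$ is diagonal, and $AX=0$ forces $X=0$. So assume $p\ge1$.

At most $2p$ basis vectors lie in $U$, including those indexed by $P$. The corresponding columns of $X$ use at most $2pd$ parameters and determine $U$. For every other $\beta$, maximality gives $Xe_\beta\in U+\R e_\beta$, which uses $2p+1$ parameters. There are finitely many choices of these index sets. The matrices with a given $p$ therefore form a semialgebraic set of dimension at most
\[
\min\{(4p+1)d,\ d^2\}\le5p'd,\qquad p'=\min\{p,\lceil d/5\rceil\}.
\]

\emph{Step 4: counting constraints.}
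Take $P'\subseteq P$ of size $p'$. Complete the vectors $e_\alpha,Xe_\alpha$, $\alpha\in P'$, to a basis using $d-2p'$ standard vectors $e_\beta$. For each such $\alpha$ and $\beta$ lying in different blocks, consider the symmetric tensor
\[
e_\beta\odot Xe_\alpha-e_\alpha\odot Xe_\beta .
\]
In the chosen basis, the first terms are distinct monomials with no factor $e_{\alpha'}$, $\alpha'\in P'$. Every monomial of every second term has such a factor. The tensors are thus independent. Their number is at least
\[
p'(d-2p'-C+1)\ge p'(2d-3)/5,
\]
using $p'\le(d+4)/5$ and $C\le d/5$.

An element of $\mathcal H$ can take arbitrary values in $\R^r$ on independent tensors. Equation~\eqref{eq:skew} confines each of these values to a subspace of dimension at most $2C$. By Step~2, and since $d>14$,
\[
\operatorname{codim}\mathcal H_X\ge(r-2C)\,\frac{p'(2d-3)}5\ge\frac{14p'(2d-3)}5>5p'd .
\]

A semialgebraic family has dimension at most that of its base plus the largest dimension of a fiber, and projections do not increase dimension \cite[Ch.~4]{dries}. For each $p\ge1$, the union of the spaces $\mathcal H_X$ therefore has dimension less than $\dim\mathcal H$. These finitely many null sets contain every $H$ that violates (E2).
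\end{proof}

Let $\U$ be the space of tuples $((n_j)_j,(m_{ij})_{i<j})$ of vectors in $\R^d$ such that $m_{ij}-n_i+n_j\in V_i+V_j$.

\begin{lemma}[Injectivity along a ray]
\label{lem:ray}
Let $(A,H)$ satisfy (E1) at $\xi$, and let
\[
B_j=A+sH(R_j\xi,\cdot)+O(s^2),\qquad B_{ij}=A+sH(R_iR_j\xi,\cdot)+O(s^2).
\]
For all small $s>0$, the map $(n,m)\mapsto((B_jn_j)_j,(B_{ij}m_{ij})_{i<j})$ is injective on $\U$.
\end{lemma}

\begin{proof}
Otherwise there are unit kernel vectors $(n,m)$ along a sequence $s\to0$, and we may assume they converge. Put $w_{ij}=m_{ij}-n_i+n_j\in V_i+V_j$. Both $An_j$ and $Am_{ij}$ are $O(s)$. Since $A$ is injective on $V_i+V_j$, we get $w_{ij}=O(s)$. The limit $n^*$ of $n$ is therefore nonzero, and $An_j^*=0$. Moreover,
\[
0=B_{ij}m_{ij}-B_in_i+B_jn_j
=Aw_{ij}+s\bigl(H(\xi^i,n_j)-H(\xi^j,n_i)\bigr)+O(s^2).
\]
Divide by $s$ and pass to a subsequence along which every $w_{ij}/s$ converges. The limit is a nonzero solution of the equations in (E1), a contradiction.
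\end{proof}

\begin{lemma}
\label{lem:caseb}
Conditions (E1) and (E2) imply (P1) and (P2).
\end{lemma}

\begin{proof}
\emph{Step 1: $X=0$.}
Apply Lemma~\ref{lem:first} and put $\hat H=D^2\hat h(0)$. By (M2),
\[
\hat h(q(z))-\hat h(Q_iq(z))=h(z)-h(R_iz).
\]
The difference $q(z)-Q_iq(z)$ lies in $V_i$ and equals $z^i+O(\|z\|^2)$. The midpoint of these two points is $z+Xz-\frac12z^i+O(\|z\|^2)$. Modulo $AV_i$, the quadratic terms of the two sides are thus the two terms of \eqref{eq:second}. So \eqref{eq:second} holds, and (E2) gives $X=0$. In particular,
\begin{equation}
q(z)=z+O(\|z\|^2),\qquad Q_iq(z)=R_iz+O(\|z\|^2).
\label{eq:near}
\end{equation}
By \eqref{eq:second} and \eqref{eq:H0}, $\hat H-H\in\mathcal H_0$. Hence $(A,\hat H)$ satisfies (E1) at the same points $\xi$, because the difference can be absorbed into the $w_{ij}$.

\emph{Step 2: an exact linear system.}
For $z$ in a box with $\omega(z)$ small, set
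\[
n_j=\Delta_j(z),\qquad m_{ij}=Q_iq(R_jz)-Q_jq(R_iz).
\]
Outside blocks $i$ and $j$, the point $Q_iq(R_jz)$ agrees with $q(z)-n_j$, and $Q_jq(R_iz)$ agrees with $q(z)-n_i$. Hence $(n,m)\in\U$. By (M2), $\hat h$ takes the value $h(R_iR_jz)$ at both points. Together with \eqref{eq:secant}, this gives $B_jn_j=0$ and $B_{ij}m_{ij}=0$, where
\[
B_j=[\hat h;Q_jq(z),q(R_jz)],\qquad B_{ij}=[\hat h;Q_iq(R_jz),Q_jq(R_iz)].
\]
Write this system as $\hat L(n,m)=0$.

\emph{Step 3: (P1).}
Let $z=s\xi$ with $\xi$ admissible in (E1). By \eqref{eq:near}, Lemma~\ref{lem:ray} applies to $\hat L$, with $\hat H$ in place of $H$. Hence $\Delta_j(s\xi)=0$ for all small $s>0$. Each homogeneous Taylor term of $\Delta_j$ at $0$ then vanishes on an open set of $\xi$, so it is zero.

\emph{Step 4: (P2).}
Define
\[
L(z)(n,m)=\bigl((Dh(R_jz)n_j)_j,\ (Dh(R_iR_jz)m_{ij})_{i<j}\bigr).
\]
By Lemma~\ref{lem:ray}, $L(s\xi)$ is injective for small $s>0$. Thus $\delta=\det(L^\top L)$ is analytic and not identically zero.

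Let $\Xi$ multiply $n_j$ by $D\psi(R_jz)$ and $m_{ij}$ by $D\psi(R_iR_jz)$. The matrices $D\psi(R_iz)$, $D\psi(R_jz)$ and $D\psi(R_iR_jz)$ are block diagonal and agree outside blocks $i$ and $j$. Hence $\Xi$ maps $\U$ to itself.

The endpoints defining $B_j$ equal $\psi(R_jz)+O(\omega)$, and those defining $B_{ij}$ equal $\psi(R_iR_jz)+O(\omega)$. Lemma~\ref{lem:compare} gives $\hat L\Xi=L(z)+O(\omega)$. By Lemma~\ref{lem:transfer} and Step~2, $\omega(z)<c\,\delta(z)$ forces $\Delta_j(z)=0$ for all $j$.
\end{proof}

\section{Continuation from the Anchor}
\label{app:cont}

\begin{lemma}[Unique continuation]
\label{lem:cont}
Properties (P1) and (P2) imply that every $\Delta_i$ vanishes on $\Z$.
\end{lemma}

\begin{proof}
Fix $z^*\in\Z$ and paths $\gamma_i:[0,1]\to\Z_i$ from $0$ to $z_i^*$. Let $\mathcal K_{s,\lambda}$ be the product of the closed $\lambda$-neighborhoods of the sets $\gamma_i([0,s])$. Choose $\lambda_0\le1$ so that $\mathcal K=\mathcal K_{1,\lambda_0}$ lies in $\Z$, and let $c$ be the constant of (P2) for this box. Define
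\[
\mu(s,\lambda)=\max_i\ \sup_{\mathcal K_{s,\lambda}}\bigl(\|\Delta_i\|+\|D\Delta_i\|\bigr).
\]
Then $\omega\le\mu(s,\lambda)$ on $\mathcal K_{s,\lambda}$, and $\mu$ is continuous in $s$. No constant below depends on $s$ or $\lambda$.

\emph{Step 1: $\delta$ is not small on an entire ball.}
Since $\Z$ is connected, the analytic function $\delta$ has finite order of vanishing at every point. By compactness, there is $m\ge1$ such that its Taylor polynomials of degree $m$ at points of $\mathcal K$ have coefficient norm bounded below. Equivalence of norms on polynomials, with the Taylor remainder $O(\eta^{m+1})$, gives $c_1>0$ and $\eta_0\in(0,\lambda_0]$ such that
\begin{equation}
\sup_{\|z-x\|<\eta}\delta(z)\ge c_1\eta^m\qquad(x\in\mathcal K,\ 0<\eta\le\eta_0).
\label{eq:ball}
\end{equation}

\emph{Step 2: a gap.}
We claim that there is $c_2>0$ such that, for all $s$ and all $\lambda\le\eta_0$,
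\begin{equation}
\mu(s,\lambda)=0\quad\text{or}\quad\mu(s,\lambda)\ge c_2\lambda^m .
\label{eq:gap}
\end{equation}
Suppose $\mu=\mu(s,\lambda)>0$, and define $\eta$ by $cc_1\eta^m=2\mu$. If $\eta>\lambda$, then $\mu>cc_1\lambda^m/2$.

Otherwise, let $z\in\mathcal K_{s,\lambda}$. It lies in a product of closed $\lambda$-balls contained in $\mathcal K_{s,\lambda}$. This convex set contains a ball of radius $\eta$ whose center is within $\sqrt K\eta$ of $z$. By \eqref{eq:ball}, we have $c\,\delta>\mu\ge\omega$ on a nonempty open subset of that ball. By (P2), every $\Delta_i$ vanishes on this subset.

So $z$ is joined, by a segment in $\mathcal K$ of length at most $(\sqrt K+1)\eta$, to a point where all derivatives of all $\Delta_i$ vanish. Their derivatives of order $2m+1$ are bounded on $\mathcal K$. Taylor's theorem gives
\[
\mu\le\Gamma\eta^{2m}=\Gamma'\mu^2
\]
for positive constants $\Gamma$ and $\Gamma'$. Hence $\mu\ge1/\Gamma'\ge\lambda^m/\Gamma'$, proving \eqref{eq:gap}.

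\emph{Step 3: continuity.}
By (P1), $\mu(0,\lambda)=O(\lambda^{m+1})$. For some small $\lambda>0$, \eqref{eq:gap} therefore gives $\mu(0,\lambda)=0$. The continuous function $s\mapsto\mu(s,\lambda)$ cannot cross the gap. Thus $\mu(1,\lambda)=0$, and $\Delta_i(z^*)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\mathcal E$ is null by Lemma~\ref{lem:null}. Lemma~\ref{lem:casea} or Lemma~\ref{lem:caseb}, followed by Lemma~\ref{lem:cont}, gives \eqref{eq:equiv}. Then $\omega\equiv0$, so $q=\psi$ by Lemma~\ref{lem:compare}. Differentiating (M1) gives \eqref{eq:jac}.

The matrix $D_ih$ is injective at $0$, hence on a dense subset of $\Z$ by analyticity. Since $D_ih(z)=D_i\hat h(q(z))D\psi_i(z_i)$, the matrix $D\psi_i$ is nonsingular on a dense subset of $\Z_i$. If $D_if_j^*\equiv0$, then \eqref{eq:jac} and continuity give $D_i\hat f_j=0$ on $q(\Z)$. So every learned edge is true.

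Conversely, let $D_if^*_j\ne0$ on a nonempty open set. If $Dq$ is everywhere nonsingular, the right side of \eqref{eq:jac} is nonzero there. If $C=1$, then $f_j^*$ maps this set onto a set containing an interval, and $D\psi_j$ is nonzero somewhere on that interval. In both cases the edge is learned. Finally, a product map that is a diffeomorphism between product domains has diffeomorphisms as its factors.
\end{proof}

\section{Sharpness and Full-State Supervision}
\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
(i) By analyticity, the required columns of $Df^*(a)$ are independent for almost every $a$. Almost every linear map into $\R^{sC}$ is injective on each of their $K$ spans. So condition (a) holds.

(ii) For almost every $a$, the matrix $Df^*(a)$ is invertible. The map from polynomials $\rho$ of degree at most two to $(Dh(a),D^2h(a))$ is then linear and onto. The preimage of $\mathcal E$ is therefore null.

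(iii) The map $\Pi=(h\circ R_1,\dots,h\circ R_K)$ has rank at most $Kr<d$. Within $\Omega=\{z:z_i\ne a_i\text{ for all }i\}$, choose a point where its rank is largest. The rank is constant nearby, so there are smooth local coordinates in which $\Pi$ ignores one coordinate. A small compactly supported displacement along it gives a diffeomorphism $q\ne\mathrm{id}$ of $\Z$. It is the identity outside $\Omega$ and satisfies $\Pi\circ q=\Pi$.

Put $Q_i=R_i$, $\hat f=q\circ f^*\circ q^{-1}$ and $\hat\rho=\rho\circ q^{-1}$. Then $\hat h=h\circ q^{-1}$. Since $q$ fixes every point of $R_i\Z$,
\[
\hat h(Q_iq(z))=h(R_iq(z))=h(R_iz).
\]
So (M1)--(M3) hold. A blockwise map that fixes all the sets $R_i\Z$ pointwise is the identity, so $q$ is not blockwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
Location $k$ has an outgoing edge exactly when $D_kf^*\not\equiv0$. The first claim is thus Corollary~\ref{cor:dim}(i) with $s=C=1$. If $D_kf^*\equiv0$, then $\Pi$ does not depend on $z_k$ and has rank less than $d$. The construction in part (iii) applies.
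\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Sufficiency is Theorem~\ref{thm:main}(a). For necessity, translate so that $a=0$ and drop the resulting constant from $h$. Suppose $An=0$ for some $n\ne0$ supported on $\mathcal M_k$. For a small nonzero linear functional $\ell$, define $q^{-1}(y)=y+\ell(y)n$. Put $\hat f=q\circ f^*\circ q^{-1}$ and $\hat\rho=\rho\circ q^{-1}$. Then $\hat h(y)=Ay$, and the counterfactual identity in (M2) becomes
\[
A\,\tau(y)^i=-\ell(y)\,An^i\qquad(i\in[K]).
\]
If $n\notin V_k$, let $\ell$ depend only on $y_k$ and set $\tau_i(y)=-\ell(y)n_i$. This respects the read sets, because $n_i\ne0$ implies $k\in\mathcal N_i$. If $n\in V_k$, then $An^i=0$ for all $i$. In that case let $\ell$ depend only on a block other than $k$, and set $\tau=0$. In both cases (M1)--(M3) hold and $q$ is not blockwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
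Let $T_i=q^{-1}\circ Q_i\circ q$. By (M1), \eqref{eq:full} and injectivity of $q$, we have $f^*\circ T_i=f^*\circ R_i$. Fix a context $z_{-i}$ in the dense set. As $z_i$ varies over the connected set $\Z_i$, the point $T_iz$ moves continuously within one totally disconnected fiber. It is therefore constant.

For $j\ne i$ we have $q_j(z)=q_j(T_iz)$, so $q_j$ does not depend on $z_i$ in this context. Continuity extends this to every context. Thus $q$ is blockwise and its factors are diffeomorphisms. Differentiating (M1) gives \eqref{eq:jac} with nonsingular factors $D\psi_i$ and $D\psi_j$, so the graphs are equal.

Now suppose $\det Df^*\ne0$ almost everywhere. The critical values of a $C^1$ map between spaces of equal dimension form a null set, by Sard's theorem. Their preimage is also null, because $f^*$ is a local diffeomorphism outside a null set. Hence the fiber through almost every point consists of regular points and is discrete. By Fubini's theorem, for almost every $a_i$ the fiber through $R_iz$ is discrete for almost every context $z_{-i}$, and these contexts are dense.
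\end{proof}

\end{document}
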